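# Linear-size optimization models with almost exact relaxations for optimal classification trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed-integer models for optimal classification trees on $n$ real-valued data are either weak or large. The models of Alès, Huré and Lambert have a size linear in $n$, but their continuous relaxations are only known to be positive. Known models with an exact relaxation have a size of order $n^\delta$ at depth $\delta$. For axis-aligned splits, we give an explicit model of size linear in $n$ whose relaxation is at least $1-n^{-c/\delta^2}$ times the integer optimum. Here $c>0$ is an absolute constant and $n$ is large with respect to $\delta$. The polyhedron behind this bound is built from the features alone, and the bound holds for all labels and all non-negative costs. For oblique splits, we prove that no linear or semidefinite relaxation can offer the same guarantee, even at depth two. We also give a weaker guarantee that holds for a fixed margin.

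**Keywords:** combinatorial optimization, optimal classification trees, mixed binary programming, extended formulations, integrality gap

## 1 Introduction

### 1.1 Related works

A classification tree predicts the class of a data point through a short sequence of tests, which makes it easy to interpret. A test, or split, is *axis-aligned* if it compares one feature to a threshold, and *oblique* if it uses a linear combination of features. Finding an Optimal Classification Tree (OCT) is NP-hard [Hyafil and Rivest, 1976], and greedy methods such as CART [Breiman et al., 1984] give no bound on the optimum. Throughout, $n$ is the number of data, $p$ the number of features, $\mathcal K$ the set of classes and $\delta$ the maximal depth.

Mixed-Integer Linear Programming (MILP) provides such bounds through continuous relaxations. The model $(T)$ of [Bertsimas and Dunn, 2017] handles real-valued data. Stronger flow and cut models exist for binary data [Aghaei et al., 2020, Alston et al., 2022], and valid inequalities are known for oblique splits [Boutilier et al., 2022, Michini and Zhou, 2024]. Our starting point is [Alès et al., 2023], where two linearized quadratic models $(QF)$, $(QG)$ and a flow model $(F)$ are given for real-valued data. Their main theoretical result (Propositions 2, 3, 5 and 7) is that these models have positive relaxations when splits are penalized, while the relaxation of $(T)$ is zero. For axis-aligned splits, we replace this comparison with zero by a comparison with the integer optimum.

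Exact relaxations are known for binary features, at depth two [Organ et al., 2023] and at any depth [Tu and Fan, 2026]. They reflect the link between dynamic and linear programming [Martin et al., 1990]. Real-valued data require one binary feature per threshold, and the polytope of Tu and Fan then has about $(2pn)^\delta$ variables. Their reductions shrink it by first solving subproblems for a given objective. We lower the exponent of $n$ from $\delta$ to $1$ with a vanishing loss, and without solving any subproblem. To our knowledge, no linear-size model had even a constant-factor guarantee at arbitrary fixed depth.

Several of our tools are known. The monotonicity of the optimal cost of a subtree in the threshold above it is used in exact algorithms [Ordyniak and Szeider, 2021, Kobourov et al., 2022, Mazumder et al., 2022, Brița et al., 2025]. Approximating a monotone value function by a few steps is classical, see [Guha et al., 2006]. Our encoding of thresholds is a deterministic form of the dyadic Count-Min sketch [Cormode and Muthukrishnan, 2005]. Our product variables are in the spirit of [Sherali and Adams, 1990], and randomized protocols were linked to extended formulations in [Faenza et al., 2015]. The new step is to turn the additive errors of a sketch into a multiplicative guarantee for one polyhedron and all objectives.

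### 1.2 Our contribution

We obtain the following results.

1. For axis-aligned splits and any $0<\varepsilon\le 1/2$, we add continuous variables and constraints to $(F)$ so that **its relaxation is at least $1-\varepsilon$ times the integer optimum**. For $n$ large with respect to $\delta$, their number is $O(|\mathcal K|(2p)^\delta n)$, even with $\varepsilon=n^{-c/\delta^2}$ (Proposition 3, our main result).
2. This guarantee comes from a polyhedron that ignores the labels and works for all non-negative costs (Proposition 2). Some such independence is needed for the result to be meaningful, since the single cut "objective $\ge$ optimum" closes any gap.
3. For fixed $\delta$ and $p$, a variant adds only $O(|\mathcal K|n)$ variables and constraints for large $n$, with an absolute constant (Proposition 4).
4. For oblique splits of depth two, a cost-independent linear or semidefinite relaxation with any constant guarantee has size $n^{\Omega(p)}$ (Proposition 6). If the margin is fixed and a fraction of it is given up, linear size is possible (Proposition 5).

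Section 2 recalls $(F)$ and shows that its gap is unbounded. Section 3 builds and analyzes the new model. Section 4 deals with oblique splits, and Section 5 concludes.

## 2 Preliminaries

The dataset is $(X_i,y_i)_{i\in\mathcal I}$, with $X_i=(x_{i,j})_{j\in\mathcal J}\in[0,1]^p$ and $y_i\in\mathcal K$. We write $v(P)$ for the optimal value of a problem $(P)$ and $(\overline P)$ for its continuous relaxation. The *size* of a model is its number of variables and constraints. Constants hidden in $O(\cdot)$ are absolute.

For a tree $T$, let $|T|$ be its number of splits and $T(i)$ the class it predicts for data $i$. Given costs $w\in\mathbb R_+^{\mathcal I\times\mathcal K}$ and a penalty $\alpha\ge0$, we set

$$\mathrm{OPT}(w,\alpha)=\min_T\ \sum_{i\in\mathcal I}w_{i,T(i)}+\alpha|T|,$$

where $T$ ranges over the axis-aligned trees of depth at most $\delta$, with $\delta\ge1$. As in $(F)$, no minimal number of data per leaf is imposed.

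### 2.1 The flow formulation [Alès et al., 2023]

Let $\mathcal N$ and $\mathcal L$ be the internal nodes and the leaves of the complete tree of depth $\delta$. Its root is $r$, and the children of $t$ are $l(t)$ and $r(t)$. Let $\mu_j$ be the smallest positive difference between two values of feature $j$, and let $\mu^-=\min_j\mu_j$ and $\mu^+=\max_j\mu_j$. Let $\hat L$ be the number of errors of the best constant classifier. The model assumes that $\hat L>0$ and that no feature is constant.

Variables $a_{j,t}$ and $b_t$ describe the split of node $t$, and $g_{k,t}$ its prediction. Variable $u^i_t$ is the flow of data $i$ entering $t$. After eliminating the flows to the sink, the model reads:

$$
(F_{\alpha,\delta})\left\{\begin{array}{lll}
\min\ \frac1{\hat L}\big(n-\sum_i u^i_r\big)+\alpha\sum_{j,t}a_{j,t}\\[2pt]
\sum_j a_{j,t}+\sum_k g_{k,t}=1,\quad 0\le b_t\le\sum_j a_{j,t} & t\in\mathcal N &(1)\\[2pt]
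\sum_k g_{k,\ell}=1,\quad u^i_\ell\le g_{y_i,\ell} & \ell\in\mathcal L,\ i\in\mathcal I&(2)\\[2pt]
0\le u^i_t-u^i_{l(t)}-u^i_{r(t)}\le g_{y_i,t} & t\in\mathcal N,\ i\in\mathcal I&(3)\\[2pt]
u^i_{l(t)}\le\sum_j a_{j,t},\quad u^i_{r(t)}\le\sum_j a_{j,t} & t\in\mathcal N,\ i\in\mathcal I&(4)\\[2pt]
\sum_j a_{j,t}(x_{i,j}+\mu_j-\mu^-)+\mu^-\le b_t+(1+\mu^+)(1-u^i_{l(t)}) & t\in\mathcal N,\ i\in\mathcal I&(5)\\[2pt]
\sum_j a_{j,t}x_{i,j}\ge b_t-(1-u^i_{r(t)}) & t\in\mathcal N,\ i\in\mathcal I&(6)\\[2pt]
a,\ g,\ u\ \text{binary}
\end{array}\right.
$$

**Lemma 1.** *Each integer solution defines a tree $T$ such that $|T|\le\sum_{j,t}a_{j,t}$, and $T(i)=y_i$ whenever $u^i_r=1$. Moreover, $v(F_{\alpha,\delta})=\mathrm{OPT}(w,\alpha)$ for $w_{i,k}=\mathbf 1[k\ne y_i]/\hat L$.*

*Proof.* Let $T$ stop at the first node of each branch that predicts a class. By (1)–(4), a unit of flow goes down $T$ to a leaf of class $y_i$. By (5) and (6), it follows the path of data $i$. This gives the first claim and $v(F_{\alpha,\delta})\ge\mathrm{OPT}(w,\alpha)$.

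Conversely, take an optimal tree in which every split sends data to both sides. Set $b_t$ to the smallest value of the tested feature among the data sent right, and give any class to the unused nodes. Sending one unit of flow along the path of each correctly classified data yields a feasible solution of the same cost. □

### 2.2 The gap of the existing relaxations

A positive relaxation can be an arbitrarily small fraction of the optimum.

**Proposition 1.** *For each even $n$, there is a dataset with one feature and two classes such that $v(\overline F_{\alpha,\delta})\le\alpha$ and $v(F_{\alpha,\delta})\ge1-2^\delta/n$.*

*Proof.* Take the values $0,1/n,\dots,(n-1)/n$ with alternating classes, so that $\hat L=n/2$. A leaf reached by $m$ data makes at least $(m-1)/2$ errors, which gives the second bound.

For the first bound, set $a_{1,r}=1$, $b_r=1/2$, $u^i_r=1$, $u^i_{l(r)}=u^i_{r(r)}=1/2$, and $g_{k,t}=1/2$ for $t\neq r$. With all other variables at $0$, Constraints (1)–(6) hold. □

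The same bound holds for $(\overline{QF})$, and hence for the weaker $(\overline{QG})$. Keep this root split, send half of each data to the right-most leaf of each subtree, and give weight $1/2$ to each class in these two leaves.

## 3 A new formulation based on $(F_{\alpha,\delta})$

An exact relaxation records the joint distribution of the $\delta$ thresholds of a branch, which takes about $n^\delta$ variables. We only record the joint moments of short encodings of these thresholds.

### 3.1 Encoding the thresholds

Let $N$ be the smallest power of $4$ larger than $n$, and write $N=B^2$ with $B=2^L$. In this section, intervals of thresholds are sets of consecutive integers.

Let $\nu_{i,j}$ be the number of data whose feature $j$ is smaller than $x_{i,j}$. For $\tau\in[0,N)$, the split $(j,\tau)$ sends $i$ to the left if and only if $\nu_{i,j}<\tau$. These splits induce the same partitions of the data as real thresholds do. The thresholds that send $i$ left and right form the non-empty intervals

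$$R_i(j,<)=[\nu_{i,j}+1,N),\qquad R_i(j,\ge)=[0,\nu_{i,j}+1).$$

We identify a vector $\gamma$ with the linear form $f\mapsto\gamma(f)=\langle\gamma,f\rangle$.

**Lemma 2.** *Let $0<\eta\le1$. There are a set $M_0$ of size $O(L^5/\eta^2)$, vectors $\varphi_\tau\in\{0,1\}^{M_0}$ for $\tau\in[0,B)$, and vectors $\widetilde D\in\mathbb R_+^{M_0}$ for all intervals $D\subseteq[0,B)$, such that*

$$\mathbf 1[\tau\in D]\le\varphi_\tau(\widetilde D)\le\mathbf 1[\tau\in D]+\eta .$$

*The vector of the empty interval is $0$. The vector $o_0$ of $[0,B)$ satisfies $\varphi_\tau(o_0)=1$ for all $\tau$.*

*Proof.* Choose a prime $q$ between $2L^2/\eta$ and $4L^2/\eta$. For $x\in[0,B)$, let $H_x$ be the polynomial over $\mathbb F_q$ whose coefficients are the binary digits of $x$. Two different such polynomials agree at fewer than $L$ points.

One coordinate of $\varphi_\tau$ is the constant $1$, and $o_0$ is the corresponding unit vector. The other coordinates are indexed by $(\ell,\omega,\xi)\in\{0,\dots,L\}\times\mathbb F_q^2$ and equal $\mathbf 1[H_{\lfloor\tau/2^\ell\rfloor}(\omega)=\xi]$.

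To a dyadic interval $[x2^\ell,(x+1)2^\ell)$ with $\ell<L$, associate the vector equal to $1/q$ on the $q$ coordinates $(\ell,\omega,H_x(\omega))$ and to $0$ elsewhere. Its product with $\varphi_\tau$ is $1$ if $\tau$ is in the interval, and at most $L/q$ otherwise. Any interval $D\neq[0,B)$ is a disjoint union of at most $2L$ such intervals. Let $\widetilde D$ be the sum of their vectors. The error is at most $2L^2/q\le\eta$. □

Describing the cone generated by the encodings of all $N$ thresholds would be too expensive. We therefore write $\tau=\tau'B+\tau''$ with $0\le\tau''<B$, and constrain the two digits separately. Let $\Gamma_0$ be the cone generated by the $B$ vectors $\varphi_\tau$, and set

$$M=M_0\times M_0,\qquad \psi_\tau=\varphi_{\tau'}\otimes\varphi_{\tau''},\qquad o=o_0\otimes o_0 .$$

Let $\Gamma\subseteq\mathbb R_+^M$ be the cone of matrices whose rows and columns all lie in $\Gamma_0$. We have $\psi_\tau\in\Gamma$ and $\psi_\tau(o)=1$. With $B$ non-negative multipliers per row and per column, $\Gamma$ has a linear description of size $O(B|M|)$.

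**Lemma 3.** *Let $h\ge1$, $0<\kappa\le1$ and $\eta=\kappa/(9(h+2))$. One can associate vectors $\widehat A,A^+\in\mathbb R_+^M$ with each non-empty interval $A\subseteq[0,N)$ so that the following holds. For every threshold $\tau$, every $\gamma\in\Gamma$, every non-empty interval $R$ and every partition $\mathcal A$ of $[0,N)$ into at most $h$ intervals:*

*(a) $\psi_\tau(R^+)\le\mathbf 1[\tau\in R]+\kappa$;*

*(b) $(1-\kappa)\gamma(o)\le\sum_{A\in\mathcal A}\gamma(\widehat A)\le(1+\kappa)\gamma(o)$;*

*(c) $\sum_{A\in\mathcal A,\,A\subseteq R}\gamma(\widehat A)\le\gamma(R^+)$.*

*Proof.* Write $E_{x,y}$ for the vector of $[x,y)$ in Lemma 2, and $E_x=E_{x,x+1}$. Set $E_B=0$; the digits of $N$ are $(B,0)$. For $A=[a,b)$, define

$$\widehat A=\begin{cases}E_{a'}\otimes E_{a'',b''}&\text{if }a'=b',\\ E_{a'}\otimes E_{a'',B}+E_{a'+1,b'}\otimes o_0+E_{b'}\otimes E_{0,b''}&\text{if }a'<b',\end{cases}$$

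and $A^+=\widehat A+9(h+1)\eta\,o$.

The terms of $\widehat A$ correspond to a partition of $A$ into at most three products of intervals. On $\psi_\tau$, each term exceeds the indicator of its product by at most $2\eta+\eta^2\le3\eta$. Hence $\psi_\tau(\widehat A)\le\mathbf 1[\tau\in A]+9\eta$, which gives (a).

We now show that $A\mapsto\gamma(\widehat A)$ is almost additive. Suppose that an interval $D\subseteq[0,B)$ is the disjoint union of the possibly empty intervals $D_1,D_2,D_3$. Every $\gamma_0\in\Gamma_0$ satisfies

$$\gamma_0(\widetilde D)\le2\gamma_0(o_0),\qquad|\gamma_0(\widetilde D_1+\widetilde D_2+\widetilde D_3-\widetilde D)|\le3\eta\,\gamma_0(o_0),\tag{7}$$

because the generators of $\Gamma_0$ do. For $f\ge0$, the forms $\gamma(f\otimes\cdot)$ and $\gamma(\cdot\otimes f)$ belong to $\Gamma_0$.

Let $Q_a=E_{0,a'}\otimes o_0+E_{a'}\otimes E_{0,a''}$, so that $Q_0=0$ and $Q_N=o$. If $a'=b'$, the vector $\widehat A+Q_a-Q_b$ equals

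$$E_{a'}\otimes(E_{0,a''}+E_{a'',b''}-E_{0,b''}).$$

If $a'<b'$, it equals

$$E_{a'}\otimes(E_{0,a''}+E_{a'',B}-o_0)+(E_{0,a'}+E_{a'}+E_{a'+1,b'}-E_{0,b'})\otimes o_0 .$$

By (7), the absolute value of $\gamma$ on the term with first factor $E_{a'}$ is at most $3\eta\,\gamma(E_{a'}\otimes o_0)\le6\eta\,\gamma(o)$. On the other term it is at most $3\eta\,\gamma(o)$. Thus

$$|\gamma(\widehat A)-\gamma(Q_b-Q_a)|\le9\eta\,\gamma(o).\tag{8}$$

Summing (8) over $\mathcal A$ gives (b).

For (c), the non-empty sets $A\cap R$ partition $R$ into at most $h$ intervals, among which are all the $A\subseteq R$. Apply (8) to these intervals and to $R$. Since all terms are non-negative, the left-hand side of (c) is at most $\gamma(\widehat R)+9(h+1)\eta\,\gamma(o)=\gamma(R^+)$. □

### 3.2 The formulation

Given $0<\varepsilon\le1/2$, we apply Lemma 3 with the following parameters:

$$h=\lceil2\delta/\varepsilon\rceil,\qquad\kappa=\frac{\varepsilon}{6\delta(2h)^\delta},\qquad\theta=2\delta\kappa .$$

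Since $\delta\kappa\le1$, we have $(1+\kappa)^\delta\le1+\theta$.

A *path* is a sequence $\pi=((j_1,\sigma_1),\dots,(j_d,\sigma_d))$ of features and directions $\sigma_m\in\{<,\ge\}$, of length $|\pi|=d\le\delta$. It contains no threshold. The set $\Pi$ of paths, including the empty one, has at most $2(2p)^\delta$ elements. Each node of a tree is identified by the path that leads to it.

We view an array $W\in\mathbb R^{M^d}$ as a multilinear form $W(f_1,\dots,f_d)$, and abbreviate $W(o,\dots,o)$ to $W(o)$. The array is *admissible* if it is non-negative and every vector obtained by fixing all its indices but one lies in $\Gamma$. For $d=0$, it is a non-negative number. If all arguments of an admissible array but one are fixed to non-negative vectors, the resulting linear form lies in $\Gamma$. Lemma 3 can thus be applied to one argument at a time.

The model has an array $Y_{\pi,k}$ of order $|\pi|$ for each path and class. It represents a leaf of class $k$ at the end of $\pi$. For $|\pi|<\delta$, an array $Z_{\pi,j}$ of order $|\pi|+1$ represents a split on feature $j$ at the end of $\pi$. We use the shorthands

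$$W_\emptyset=1,\qquad W_{\pi(j,\sigma)}=Z_{\pi,j},\qquad R^+_{i,\pi}=\big(R_i(j_1,\sigma_1)^+,\dots,R_i(j_d,\sigma_d)^+\big).$$

Variable $e_{i,k}$ stands for the prediction of class $k$ for data $i$, and $z$ for the number of splits.

$$
(P_\varepsilon)\left\{\begin{array}{lll}
Y_{\pi,k},\ Z_{\pi,j}\ \text{admissible} & &(9)\\[2pt]
W_\pi=\sum_kY_{\pi,k}+\sum_jZ_{\pi,j}(\cdot,\dots,\cdot,o) & \pi\in\Pi&(10)\\[2pt]
e_{i,\pi,k}\ge Y_{\pi,k}(R^+_{i,\pi})-\theta\,Y_{\pi,k}(o),\quad e_{i,\pi,k}\ge0 & i\in\mathcal I,\ \pi\in\Pi,\ k\in\mathcal K&(11)\\[2pt]
e_{i,k}=\sum_\pi e_{i,\pi,k} & i\in\mathcal I,\ k\in\mathcal K&(12)\\[2pt]
z=\sum_{\pi,j}Z_{\pi,j}(o) & &(13)
\end{array}\right.
$$

Constraints (10) say that a node either predicts or splits; their last sum is empty when $|\pi|=\delta$. Constraints (11) read the predictions from the encodings, with a correction for the encoding error. All the constraints are linear, and none involves labels or costs.

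Let $\Lambda=\delta|M|^\delta$. Since $|M|=O(L^{10}/\eta^4)$ and $1/\eta\le(\delta/\varepsilon)^{O(\delta)}$, there is an absolute constant $C$ such that

$$\Lambda\le(\log_2n)^{10\delta}(\delta/\varepsilon)^{C\delta^2}.\tag{14}$$

**Lemma 4.** *System $(P_\varepsilon)$ has size $O(|\mathcal K|(2p)^\delta(n+\sqrt n\,\Lambda))$ and $O(|\mathcal K|(2p)^\delta n\Lambda)$ non-zero coefficients. For each tree $T$ of depth at most $\delta$, it has a solution with $e_{i,k}=\mathbf 1[T(i)=k]$ and $z=|T|$.*

*Proof.* There are $O(|\mathcal K||\Pi|)$ arrays. Each requires at most $\delta|M|^{\delta-1}$ copies of the description of $\Gamma$, and each copy has $O(\sqrt n|M|)$ variables, constraints and coefficients. There are $O(n|\mathcal K||\Pi|)$ Constraints (11), each with at most $|M|^\delta+1$ coefficients. The counts follow.

Suppose that $T$ has a node with path $\pi$, whose ancestors have thresholds $\tau_1,\dots,\tau_d$.

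- If it is a leaf of class $k$, set $Y_{\pi,k}=\psi_{\tau_1}\otimes\dots\otimes\psi_{\tau_d}$, and set $e_{i,\pi,k}=1$ for the data that reach it.
- If it applies the split $(j,\tau)$, set $Z_{\pi,j}=\psi_{\tau_1}\otimes\dots\otimes\psi_{\tau_d}\otimes\psi_\tau$.

Set all other arrays and all other $e_{i,\pi,k}$ to zero. Constraints (9) and (10) hold because $\psi_\tau\in\Gamma$ and $\psi_\tau(o)=1$.

For a leaf of class $k$, let $\chi_m=\mathbf 1[\tau_m\in R_i(j_m,\sigma_m)]$. By Lemma 3(a),

$$Y_{\pi,k}(R^+_{i,\pi})\le\prod_m(\chi_m+\kappa)\le\prod_m\chi_m+(1+\kappa)^d-1\le e_{i,\pi,k}+\theta .$$

This is (11). Constraints (12) and (13) give the stated values. □

Our MILP is the following:

$$
(FS_{\alpha,\delta,\varepsilon})\left\{\begin{array}{lll}
\min\ \frac1{\hat L}\big(n-\sum_i u^i_r\big)+\alpha\sum_{j,t}a_{j,t}\\[2pt]
(1)\text{–}(6),\ (9)\text{–}(13),\quad a,\ g,\ u\ \text{binary}\\[2pt]
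u^i_r+\sum_{k\ne y_i}e_{i,k}\le1 & i\in\mathcal I&(15)\\[2pt]
z\le\sum_{j,t}a_{j,t} & &(16)
\end{array}\right.
$$

### 3.3 Value of the continuous relaxation

We first bound the value of $(P_\varepsilon)$ for arbitrary costs.

**Proposition 2.** *For all $w\in\mathbb R_+^{\mathcal I\times\mathcal K}$ and $\alpha\ge0$, every solution of $(P_\varepsilon)$ satisfies*

$$\sum_{i,k}w_{i,k}e_{i,k}+\alpha z\ \ge\ (1-\varepsilon)\,\mathrm{OPT}(w,\alpha).$$

*Proof.* Let $\Omega$ be the left-hand side and $V=\mathrm{OPT}(w,\alpha)$. We build a small certificate for the bound $V$, which depends on $w$ and $\alpha$, and evaluate it on the arrays.

**1. The certificate.** For $S\subseteq\mathcal I$, let $f_d(S)$ be the minimum of $\sum_{i\in S}w_{i,T(i)}+\alpha|T|$ over the trees of depth at most $d$. This function is non-decreasing in $S$.

A *cell* $c=(\pi;A_1,\dots,A_d)$ is a path of length $d$ with an interval of thresholds for each step. We set

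$$S_c=\{i: A_m\subseteq R_i(j_m,\sigma_m)\text{ for all }m\},\qquad V_c=\min\{V,f_{\delta-d}(S_c)\}.$$

Thus $S_c$ contains the data that follow $\pi$ for every choice of thresholds in these intervals.

We generate cells recursively from the empty cell, for which $V_c=V$. Let $c$ be a generated cell of length $d<\delta$, and let $j\in\mathcal J$. The function

$$G(\tau)=\min\big\{V_c,\ f_{\delta-d-1}(\{i\in S_c:\nu_{i,j}<\tau\})\big\}$$

is non-decreasing, with values between $0$ and $V_c$. So there is a partition $\mathcal A_{c,j}$ of $[0,N)$ into at most $h$ intervals, on each of which $G$ varies by at most $V_c/h$. For each $A\in\mathcal A_{c,j}$ we generate two children $c_<$ and $c_\ge$, by appending $A$ and the step $(j,<)$ or $(j,\ge)$. The set $\mathcal C_\pi$ of generated cells with path $\pi$ has at most $h^\delta$ elements.

Let $\tau_0=\min A$ and $\tau_1=\max A$. Then

$$S_{c_<}=\{i\in S_c:\nu_{i,j}<\tau_0\},\qquad S_{c_\ge}=\{i\in S_c:\nu_{i,j}\ge\tau_1\}.$$

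Splitting $S_c$ with $(j,\tau_1)$ shows that $V_c$ is at most $\alpha$ plus the values of $f_{\delta-d-1}$ on the two sides. This remains true when both values are capped at $V_c$. Hence $V_c\le\alpha+G(\tau_1)+V_{c_\ge}$. Since $G(\tau_1)\le G(\tau_0)+V_c/h$ and $G(\tau_0)\le V_{c_<}$, we get

$$(1-1/h)V_c\le\alpha+V_{c_<}+V_{c_\ge}.\tag{17}$$

**2. Evaluation on the arrays.** For $c\in\mathcal C_\pi$, let $\widehat c=(\widehat A_1,\dots,\widehat A_d)$. Define the non-negative numbers

$$m_c=W_\pi(\widehat c),\qquad m_{c,k}=Y_{\pi,k}(\widehat c),\qquad m_{c,j,A}=Z_{\pi,j}(\widehat c,\widehat A).$$

The two children associated with $(c,j,A)$ satisfy $m_{c_<}=m_{c_\ge}=m_{c,j,A}$. Constraints (10) and Lemma 3(b) give

$$(1-\kappa)m_c\le\sum_km_{c,k}+\sum_{j,A}m_{c,j,A}.$$

Let $\lambda=(1-\kappa)(1-1/h)$. For a cell of length less than $\delta$, (17) then yields

$$\lambda\,m_cV_c\le\sum_km_{c,k}V_c+\alpha\sum_{j,A}m_{c,j,A}+\sum_{c'\text{ child of }c}m_{c'}V_{c'}.$$

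For a cell of length $\delta$, (10) gives $m_cV_c=\sum_km_{c,k}V_c$. The empty cell has $m_cV_c=V$. We sum these relations level by level and use $\lambda\le1$ to obtain

$$\lambda^\delta V\le\sum_{c,k}m_{c,k}V_c+\alpha\sum_{c,j,A}m_{c,j,A}.\tag{18}$$

**3. Summing over cells.** For every admissible array $W$ of order $d=|\pi|$ and every data $i$, we claim that

$$\sum_{c\in\mathcal C_\pi}W(\widehat c)\le(1+\theta)W(o),\qquad\sum_{c\in\mathcal C_\pi:\ i\in S_c}W(\widehat c)\le W(R^+_{i,\pi}).\tag{19}$$

Indeed, for fixed $A_1,\dots,A_{d-1}$, the interval $A_d$ ranges over a partition into at most $h$ intervals. In the first sum, Lemma 3(b) replaces the last argument by $(1+\kappa)o$. In the second, Lemma 3(c) replaces it by $R_i(j_d,\sigma_d)^+$. These vectors are non-negative and do not depend on $A_1,\dots,A_{d-1}$. We can therefore repeat the argument for $A_{d-1},\dots,A_1$, which proves (19).

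Apply the first inequality to $Z_{\pi,j}$ and the path $\pi(j,<)$, and sum over $\pi$ and $j$. This gives

$$\sum_{c,j,A}m_{c,j,A}\le(1+\theta)z.\tag{20}$$

Next, evaluate (10) at $o$, multiply it by $2^{-|\pi|}$ and sum over $\pi$. The terms in $Z$ cancel, leaving $\sum_{\pi,k}2^{-|\pi|}Y_{\pi,k}(o)=1$. Hence

$$\sum_{\pi,k}Y_{\pi,k}(o)\le2^\delta.\tag{21}$$

**4. Controlling the encoding error.** The error in (11) is paid once per unit of cost, and $\sum_iw_{i,k}$ may be far larger than $V$. We therefore keep only the part of $w$ that the certificate needs.

A single leaf is a tree, so $V_c\le\sum_{i\in S_c}w_{i,k}$ for every $k$. Choose numbers $0\le w^c_{i,k}\le w_{i,k}$ that vanish for $i\notin S_c$ and satisfy $\sum_iw^c_{i,k}=V_c$. Let $w^\pi_{i,k}=\max_{c\in\mathcal C_\pi}w^c_{i,k}$. Then $w^\pi_{i,k}\le w_{i,k}$ and $\sum_iw^\pi_{i,k}\le h^\delta V$. By (19),

$$\sum_{c\in\mathcal C_\pi}m_{c,k}V_c\le\sum_iw^\pi_{i,k}\sum_{c\in\mathcal C_\pi:\ i\in S_c}m_{c,k}\le\sum_iw^\pi_{i,k}\,Y_{\pi,k}(R^+_{i,\pi}).\tag{22}$$

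By (11), the right-hand side is at most $\sum_iw_{i,k}e_{i,\pi,k}+\theta h^\delta V\,Y_{\pi,k}(o)$. Summing over $\pi$ and $k$ and using (21), we get

$$\sum_{c,k}m_{c,k}V_c\le\sum_{i,k}w_{i,k}e_{i,k}+\theta(2h)^\delta V.\tag{23}$$

**5. Conclusion.** Inequalities (18), (20) and (23) give $\lambda^\delta V\le(1+\theta)\Omega+\theta(2h)^\delta V$. We may assume that $\Omega\le V$. Since $\lambda^\delta\ge1-\delta/h-\delta\kappa$, $\theta=2\delta\kappa$ and $(2h)^\delta\ge3$,

$$\Omega\ge\Big(1-\frac\delta h-\delta\kappa\big(3+2(2h)^\delta\big)\Big)V\ge\Big(1-\frac\varepsilon2-3\delta\kappa(2h)^\delta\Big)V=(1-\varepsilon)V.$$

□

We can now state our main result.

**Proposition 3.** *For every dataset, every $\alpha\ge0$ and every $0<\varepsilon\le1/2$, the integer solutions of $(FS_{\alpha,\delta,\varepsilon})$ project exactly onto those of $(F_{\alpha,\delta})$, and*

$$v(\overline{FS}_{\alpha,\delta,\varepsilon})\ \ge\ \max\big\{v(\overline F_{\alpha,\delta}),\ (1-\varepsilon)\,v(F_{\alpha,\delta})\big\}.$$

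*Moreover, there is an absolute constant $c>0$ with the following property. If $n$ exceeds a bound that depends only on $\delta$, and $\varepsilon\ge n^{-c/\delta^2}$, then the model has size $O(|\mathcal K|(2p)^\delta n)$.*

*Proof.* Take an integer solution of $(F_{\alpha,\delta})$ and its tree $T$ from Lemma 1. The solution of $(P_\varepsilon)$ that Lemma 4 associates with $T$ satisfies (15) and (16). So no integer solution is lost.

Let $w_{i,k}=\mathbf 1[k\ne y_i]/\hat L$. By (15) and (16), any solution of the relaxation has value at least $\sum_{i,k}w_{i,k}e_{i,k}+\alpha z$. By Proposition 2 and Lemma 1, this is at least $(1-\varepsilon)v(F_{\alpha,\delta})$. The other bound holds because (1)–(6) are kept.

Finally, take $c=1/(4C)$. By (14), $\Lambda\le(\log_2n)^{10\delta}\delta^{C\delta^2}n^{1/4}$, which is at most $\sqrt n$ for large $n$. Lemma 4 gives the size. □

The guarantee is multiplicative, so it remains informative when the best tree makes few errors. For instance, if $\alpha=0$ and the best tree makes fewer than $1/\varepsilon$ errors, their number is exactly $\lceil\hat L\,v(\overline{FS}_{0,\delta,\varepsilon})\rceil$.

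### 3.4 A variant for datasets with few features

The factor $(2p)^\delta$ in front of $n$ comes from (11). To remove it, we divide $\kappa$ and $\theta$ by $|\Pi|$, and replace (11) and (12) by

$$e_{i,k}\ge\sum_{\pi}\big(Y_{\pi,k}(R^+_{i,\pi})-\theta\,Y_{\pi,k}(o)\big),\qquad e_{i,k}\ge0\qquad i\in\mathcal I,\ k\in\mathcal K.\tag{24}$$

**Proposition 4.** *Proposition 2 and the first statement of Proposition 3 hold for this variant. The number of variables and constraints added to $(F_{\alpha,\delta})$ is*

$$O(|\mathcal K|n)+|\mathcal K|\sqrt n\,(\log_2n)^{10\delta}(\delta p/\varepsilon)^{O(\delta^2)}.$$

*Proof.* The size is counted as in Lemma 4, now with $1/\eta\le(\delta p/\varepsilon)^{O(\delta)}$. Constraints (24) follow from (11) and (12), so every tree remains feasible.

In Step 4, let $\bar w_{i,k}=\max_\pi w^\pi_{i,k}$. Then $\bar w_{i,k}\le w_{i,k}$ and $\sum_i\bar w_{i,k}\le|\Pi|h^\delta V$. Replace $w^\pi$ by $\bar w$ in (22), sum over $\pi$ and $k$, and apply (24) and (21). We obtain (23) with the error term $\theta|\Pi|(2h)^\delta V$. Its value is unchanged, since $\theta$ was divided by $|\Pi|$. The other error terms of Step 5 decrease. □

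For fixed $\delta$, $p$ and $|\mathcal K|$, and $\varepsilon=n^{-c/\delta^2}$ with $c$ small enough, the second term of this size is $o(n)$.

## 4 The oblique case

In the oblique flow model $(F^H_{\alpha,\delta,\mu})$ of [Alès et al., 2023], a split is a pair $(a,b)$ with $\|a\|_1\le1$ and $|b|\le1$. Data $i$ follows a branch *with margin $\mu$* if $a^\top X_i+\mu\le b$ at each left turn and $a^\top X_i\ge b$ at each right turn. It can have flow $u^i_r=1$ exactly when it follows such a branch to a leaf of class $y_i$.

Binary variables $s_{j,t}$ mark a non-empty set of features that contains the support of the split at $t$. The smallest possible value of $\sum_js_{j,t}$ is thus $\max\{1,\|a\|_0\}$. The objective is $\frac1{\hat L}(n-\sum_iu^i_r)+\alpha\sum_{j,t}s_{j,t}$.

### 4.1 Handling a fixed margin

If part of the margin can be given up, an elementary rounding reduces the problem to finitely many splits. An exact formulation in the style of [Martin et al., 1990, Tu and Fan, 2026] then applies.

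**Proposition 5.** *Let $0<\mu'<\mu$ and $\Delta=(\mu-\mu')/(2p+1)$. One can add $n+O(|\mathcal K|2^\delta(2/\Delta+2)^{(p+1)\delta})$ constraints and continuous variables to $(F^H_{\alpha,\delta,\mu})$, without losing any integer solution, so that the relaxation is at least $v(F^H_{\alpha,\delta,\mu'})$.*

*Proof.* Let $\mathcal G$ be the set of splits with $a\in(\Delta\mathbb Z)^p$ and $b\in\Delta\mathbb Z\cup\{-1\}$. Define paths with $\mathcal G$ in place of $\mathcal J$. Let $\Pi(i)$ be the set of paths that $i$ follows with margin $\mu'$. We add non-negative scalar variables $Y_{\pi,k}$ and $Z_{\pi,(a,b)}$. With $W_\pi$ defined as before, we impose

$$W_\pi=\sum_kY_{\pi,k}+\sum_{(a,b)}Z_{\pi,(a,b)},\qquad u^i_r\le\sum_{\pi\in\Pi(i)}Y_{\pi,y_i},\qquad\sum_{j,t}s_{j,t}\ge\sum_{\pi,(a,b)}\max\{1,\|a\|_0\}\,Z_{\pi,(a,b)}.$$

Consider a split $(a,b)$ of an integer solution. Round $a$ towards zero to $\check a\in(\Delta\mathbb Z)^p$, so that $|\check a^\top X_i-a^\top X_i|\le p\Delta$. Let $\check b=\max\{-1,\Delta\lfloor b/\Delta-p\rfloor\}$.

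- If $a^\top X_i\ge b$, then $\check a^\top X_i\ge\max\{-1,b-p\Delta\}\ge\check b$.
- If $a^\top X_i+\mu\le b$, then $\check a^\top X_i+\mu'\le b-(p+1)\Delta\le\check b$.

The support does not grow. Hence the incidence vector of the rounded tree satisfies the new constraints.

Conversely, take a fractional solution and grow a random tree from the root. At path $\pi$, predict $k$ with probability $Y_{\pi,k}/W_\pi$, and apply $(a,b)$ with probability $Z_{\pi,(a,b)}/W_\pi$. By induction on $|\pi|$, each variable is the probability that the corresponding node occurs. The expected cost of this tree in $(F^H_{\alpha,\delta,\mu'})$ is therefore at most the value of the fractional solution. □

### 4.2 A lower bound for arbitrary margins

The size in Section 3 does not depend on the distances between the data, whereas the size in Proposition 5 grows as the margin shrinks. We now prove that Proposition 2 has no linear-size oblique analogue.

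For a two-class dataset and $0<\rho\le1$, call $P\subseteq\mathbb R^{\mathcal I}$ a *$\rho$-relaxation* if the following two conditions hold.

- The set $P$ contains the vector $(\mathbf 1[T(i)\ne y_i])_i$ of each oblique tree $T$ of depth at most two.
- For all $S\subseteq\mathcal I$ and $e\in P$, the sum $\sum_{i\in S}e_i$ is at least $\rho$ times the least number of errors of such a tree on $S$.

We say that $P$ has a *lift of size $m$* if it is a linear image of a polyhedron with $m$ inequalities, or of an affine slice of the positive semidefinite (psd) cone of order $m$. The *psd rank* of a matrix is the least order of psd matrices $U_x,U'_y$ such that its entries are $\mathrm{Tr}(U_xU'_y)$. The *sos degree* of a non-negative function on $\{0,1\}^m$ is the least $d$ such that it is a sum of squares of polynomials of degree at most $d/2$. We use two published results.

**(A)** [Grigoriev, 2001, Schoenebeck, 2008]. There is $c_0>0$ such that, for all large $m$, some unsatisfiable system of parity equations on $m$ Boolean variables, with three variables per equation, has the following property. If $\mathrm{viol}$ counts the violated equations, then some linear functional $\widetilde{\mathbb E}$ satisfies $\widetilde{\mathbb E}\,1=1$, $\widetilde{\mathbb E}\,\mathrm{viol}=0$, and $\widetilde{\mathbb E}\,g^2\ge0$ whenever $\deg g\le c_0m$.

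**(B)** [Lee et al., 2015, Theorem 1.8]. Let $f:\{0,1\}^m\to\mathbb R_+$ have sos degree $d+2$, and let $N\ge2m$. Consider the matrix with entries $f(\xi_{t_1},\dots,\xi_{t_m})$, indexed by $1\le t_1<\dots<t_m\le N$ and $\xi\in\{0,1\}^N$. Its psd rank is at least $C_f(N/\log N)^{d/4}$, where $C_f>0$ depends only on $f$.

The geometric part of the proof adapts the set-splitting idea of [Blum and Rivest, 1992] to a fixed dimension.

**Proposition 6.** *There is $c_1>0$ such that, for every large $p$, there is a sequence of two-class datasets in $[0,1]^p$ with $n\to\infty$ and the following property. For each $0<\rho\le1$ and all large $n$, every lift of a $\rho$-relaxation has size at least $n^{c_1p}$.*

*Proof.* Let $m=\lfloor(p-1)/4\rfloor$. Take the system of (A) and a large integer $N$.

**1. The dataset.** For $1\le s\le m$ and $1\le a<N$, introduce two opposite *literals* $[s\le a]$ and $[s>a]$. For each $s$, reserve two coordinates for each of the two kinds of literals. A literal is the point equal to $(16^a,16^{-a})$ on its two coordinates and to zero elsewhere. One more literal $\top$ is the unit vector of an extra coordinate.

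The literals are the data of class 1. The data of class 0 are:

- the midpoint of each pair of opposite literals;
- a point $X(E,a)$ for each equation $E$, on variables $s_1,s_2,s_3$, and each $a\in\{1,\dots,N\}^3$. It is the centroid of $\top$ and of those literals $[s_l\le a_l]$ and $[s_l>a_l-1]$, $l=1,2,3$, that exist.

For fixed $p$, $n$ is of order $N^3$. Dividing all coordinates by $16^N$ puts the data in $[0,1]^p$ and does not affect the argument.

For $\xi\in\{0,1\}^N$, let $S_\xi$ consist of the literals, the midpoints, and the points $X(E,a)$ such that $(\xi_{a_1},\xi_{a_2},\xi_{a_3})$ violates $E$.

**2. Every tree makes an error on $S_\xi$.** In a tree of depth at most two, the region of class 1 on each side of the root is convex. Call these two regions $C_1$ and $C_2$. Suppose that the tree makes no error on $S_\xi$, and assume that $\top\in C_1$.

Two opposite literals cannot both lie in $C_2$, because their midpoint has class 0. So at least one of them lies in $C_1$. Let $t_s$ be the least $a$ such that $[s\le a]\in C_1$, or $N$ if there is none. Then $[s\le t_s]$ and $[s>t_s-1]$ lie in $C_1$ whenever they exist.

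The assignment $(\xi_{t_1},\dots,\xi_{t_m})$ violates some equation $E$. The point $X(E,(t_{s_1},t_{s_2},t_{s_3}))$ belongs to $S_\xi$ and has class 0. By convexity it lies in $C_1$, a contradiction.

**3. A family of trees.** Given $t\in\{1,\dots,N\}^m$, call $[s\le a]$ true if $t_s\le a$, and $[s>a]$ true otherwise. The literal $\top$ is always true. There are linear forms $(\Phi_t,\Phi'_t)$ that take the values

$$(16^{t_s-a},16^{a+1-t_s})\text{ on }[s\le a],\qquad(16^{a+1-t_s},16^{t_s-a})\text{ on }[s>a],\qquad(1,16)\text{ on }\top.$$

All these values are positive. True literals have $\Phi_t\le1$ and $\Phi'_t\ge16$. False literals have $\Phi_t\ge16$ and $\Phi'_t\le1$.

Let $T_t$ be the tree of depth two that predicts class 1 exactly when $\Phi_t<2$ or $\Phi'_t<2$. It classifies the literals and the midpoints correctly. A point $X(E,a)$ is the average of at most seven literals, including $\top$, and $16/7>2$. It is therefore misclassified exactly when all its literals are true, that is, when $a_l=t_{s_l}$ for $l=1,2,3$. Hence $T_t$ makes exactly $\mathrm{viol}(\xi_{t_1},\dots,\xi_{t_m})$ errors on $S_\xi$.

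**4. The size of a lift.** Let $P$ be a $\rho$-relaxation with a lift of size $m^*$. By Step 2, the affine function $\sum_{i\in S_\xi}e_i-\rho$ is non-negative on $P$. By Step 3, its value at the vector of $T_t$ is $f(\xi_{t_1},\dots,\xi_{t_m})$, where $f=\mathrm{viol}-\rho\ge0$.

We use the standard factorization argument [Gouveia et al., 2013]. Restrict a psd lift to the smallest face of the cone that contains it, so that it is strictly feasible. Conic duality then writes the affine function on the lift as $\mathrm{Tr}(U_\xi U)+u_\xi$, where $U$ is the matrix variable, $U_\xi$ is psd and $u_\xi\ge0$. For a polyhedral lift, Farkas' lemma gives the same form with $U$ the diagonal matrix of slacks. Evaluating at preimages of the vectors of the trees $T_t$ shows that the matrix of (B) has psd rank at most $m^*+1$.

By (A), $\widetilde{\mathbb E}f=-\rho<0$, so the sos degree of $f$ exceeds $2c_0m$. By (B),

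$$m^*+1\ge C_f(N/\log N)^{(c_0m-1)/2}.$$

Since $n$ is of order $N^3$ and $m\ge p/5$ for large $p$, the result follows. □

After normalization, the trees $T_t$ are solutions of $(F^H_{0,2,\mu})$ with the same errors once $\mu$ is small enough. The required margin depends on $n$, so there is no conflict with Proposition 5.

## 5 Conclusion

For axis-aligned trees of fixed depth on real-valued data, we have given a model of size linear in $n$ whose relative gap decreases as a power of $n$. The models of [Alès et al., 2023] have the same order of growth in $n$, but their relaxations can be an arbitrarily small fraction of the optimum. For oblique splits with arbitrary margins, no cost-independent linear or semidefinite relaxation of linear size has even a constant guarantee.

These results are theoretical. The factor $\Lambda$ is large, and we make no claim about solution times. Three questions remain open: whether the exponent $\delta^2$ in (14) can be lowered to $O(\delta)$, whether a minimal number of data per leaf can be handled, and whether the loss of margin in Proposition 5 can be avoided when $\mu$ is fixed.
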